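\documentclass{llncs}
\usepackage{amsmath,amssymb}

\title{An elementary proof of the least core theorem for cost-based coalitional games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a minimum weight winning coalition of a simple game can be found in polynomial time for all nonnegative weights. Aziz and S{\o}rensen showed that least core payoffs of its \emph{cost-based generalizations}, with rational costs and reward, can then be computed and verified in polynomial time. Their proof invokes the equivalence of separation and optimization. We give a short direct proof whose only other subroutines are Gaussian elimination and continued fractions. It needs no linear programming algorithm, no volume estimate, no analysis of rounding errors and no lattice reduction.
\end{abstract}

\section{Introduction}

In a \emph{simple game}, each coalition either wins or loses. For example, the players may be the edges of a network, with a coalition winning when it joins two terminals. In the \emph{cost-based generalization} of such a game, every player has a cost, and a winning coalition earns a fixed reward less the cost of its cheapest winning subset. The \emph{least core} consists of the divisions of the total profit that make the largest complaint of a coalition as small as possible.

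The main theorem of Aziz and S{\o}rensen~\cite[Theorem~1]{AS} says that least core payoffs of these games can be computed and verified in polynomial time whenever minimum weight winning coalitions can be found in polynomial time. They construct a separation oracle for the least core linear program, and leave the rest to the theorem that such programs can be solved exactly by the ellipsoid method. That theorem carries most of the difficulty. Its standard proof~\cite{GLS} estimates volumes of enclosing ellipsoids, controls the errors made in rounding them, and uses lattice basis reduction for polyhedra that are not full-dimensional. We prove the result without it.

\paragraph{Contribution:}
\begin{itemize}
\item The part of the argument that concerns games is reduced from a case analysis to an exchange of two minima (Lemma~\ref{lem:excess}).
\item The equivalence of separation and optimization is replaced by one lemma, proved in full in about a page (Lemma~\ref{lem:round}). We fix an unknown least core payoff $x^*$ and repeatedly raise the pay of a coalition that receives no more than it does under $x^*$. This either reaches the least core or reveals exactly what $x^*$ pays some new coalition. With $n$ players, $n$ such rounds suffice.
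\end{itemize}

\section{Related work}

Several later papers treat particular games. Fang et al.~\cite{FLSS} describe the least core of path games without costs through minimum cuts. Ba\"iou and Barahona~\cite{BB} compute the nucleolus of shortest path games combinatorially. Tanaka and Matsui~\cite{TM} give a linear program of pseudo-polynomial size for the least core of weighted voting games. These arguments use the structure of the game at hand, which the general theorem does not provide.

The ingredients of our proof have close precedents. The update in Lemma~\ref{lem:round} and identity~\eqref{eq:step} come from the online Newton step of Hazan, Agarwal and Kale~\cite{HAK}. A similar determinant argument is used for the second-order perceptron~\cite{CCG}. With its vectors rescaled at each step, the update is a space dilation method in the sense of Shor~\cite{Shor}, and thus a relative of the ellipsoid method. It has the form of the general scheme of Rodomanov and Nesterov~\cite{RN} for approximate convex optimization. Our choice of powers of two as scale factors keeps the iterates rational and short, so they never need rounding. Chubanov~\cite{Chu} gave an earlier oracle algorithm for linear feasibility whose analysis avoids volumes.

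The closest work on exact solutions is by Dadush, V\'egh and Zambelli~\cite{DVZ}. They already avoid lattice reduction by turning oracle inequalities into equations, with continued fractions as the only number-theoretic tool. Their more general method calls an approximate solver and finds the equations from approximate dual certificates. In our proof a single large scale factor identifies the next equation, and no dual solution is needed.

\section{Preliminaries}

\subsection{Games}

Let $N=\{1,\dots,n\}$ be the set of players. For $x\in\mathbb R^n$ and $S\subseteq N$, write $x(S)=\sum_{i\in S}x_i$, and let $\mathbf 1_S$ be the incidence vector of $S$. Norms are Euclidean.

\begin{definition}[Simple game]
A \emph{simple game} $G=(N,v)$ is given by a monotone function $v:2^N\to\{0,1\}$ with $v(\varnothing)=0$ and $v(N)=1$. The coalitions in $\mathcal W=\{S:v(S)=1\}$ are \emph{winning}, and the others are \emph{losing}.
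\end{definition}

\begin{definition}[Cost-based generalization]
Given costs $c\in\mathbb Q_{\ge0}^n$ and a reward $r\in\mathbb Q_{\ge0}$, the \emph{cost-based generalization} of $G$ is the game $(N,v^c)$ with $v^c(S)=0$ for losing $S$ and
\[
v^c(S)=r-\min\{c(W):W\in\mathcal W,\ W\subseteq S\}\qquad\text{for winning }S.
\]
\end{definition}

\subsection{Cooperative solutions}

Put $b=v^c(N)$ and $X=\{x\in\mathbb R^n:x\ge0,\ x(N)=b\}$. The \emph{excess} of a coalition $S$ at $x$ is $e(x,S)=x(S)-v^c(S)$. We use the same linear program as~\cite{AS}.

\begin{definition}[Least core]
The \emph{least core} consists of the vectors $x$ that occur in optimal solutions $(x,\epsilon)$ of
\begin{equation}\label{eq:lp}
\min\{\epsilon\ :\ x\in X,\ \epsilon\ge0,\ e(x,S)\ge-\epsilon\text{ for all }S\subseteq N\}.
\end{equation}
\end{definition}

Coalition values are nonnegative by definition in~\cite{AS}.\footnote{In that case $v^c$ is monotone, and dropping $x\ge0$ does not change the least core. Indeed, suppose an optimal solution of the relaxed program has $x_i<0$. Then $\epsilon>0$, so $N$ is not tight, and every tight coalition contains $i$ by monotonicity. A small equal transfer to $i$ from all other players then allows $\epsilon$ to be lowered.}
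We assume only $b\ge0$. If $b<0$, then $X$ is empty and there is no payoff to compute.

\subsection{Computation}

Numbers are rational and written in binary. ``Polynomial'' refers to $n$ and the length of the input, which includes the representation of $G$. We use two textbook algorithms~\cite[Section~3.3 and Corollary~6.3a]{Sch}.
\begin{itemize}
\item \emph{Gaussian elimination} solves rational systems of linear equations in polynomial time.
\item \emph{Continued fractions:} given a rational $\alpha$ and a positive integer $D$, at most one fraction with denominator at most $D$ lies at distance less than $1/(2D^2)$ from $\alpha$. If it exists, it can be found in polynomial time.
\end{itemize}

\section{Least core of cost-based generalizations}

\begin{theorem}[Aziz and S{\o}rensen]\label{th:main}
Let $G$ be a simple game, and suppose that an algorithm $A$ finds a minimum weight winning coalition of $G$ in polynomial time for any given nonnegative weights. Then, for a cost-based generalization of $G$, one can in polynomial time compute a least core payoff and decide whether a given vector is in the least core.
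\end{theorem}

One call to $A$ with weights $c$ gives $b$. For $x\in X$, one call with weights $x+c$ gives
\[
f(x)=\min_{W\in\mathcal W}\bigl(x(W)+c(W)\bigr).
\]

\begin{lemma}\label{lem:excess}
The minimum excess at $x\in X$ is $f(x)-r\le0$. Hence the least core is the set of maximizers of $f$ on $X$.
\end{lemma}

\begin{proof}
The least excess of a winning coalition is the minimum of $x(S)+c(W)-r$ over winning pairs $W\subseteq S$. For fixed $W$ the choice $S=W$ is best, so this minimum is $f(x)-r$. It is at most $e(x,N)=0$, whereas a losing coalition has excess $x(S)\ge0$.\qed
\end{proof}

Dividing $c$, $r$ and all payoffs by $\max(1,r)$, we may assume $b\le1$. Let $q$ be a common denominator of $r,c_1,\dots,c_n$ of polynomial length, and put $D=q\,(n+1)!$.

Program~\eqref{eq:lp} is feasible and its variables are nonnegative, so it has an optimal vertex. Fix one, and call its payoff vector $x^*$. The algorithm does not know $x^*$. The vertex solves a nonsingular system of $n+1$ equations with coefficients in $\{0,1\}$ and right-hand sides in $\frac1q\mathbb Z$. By Cramer's rule, its coordinates have a common denominator at most $D$. Thus \emph{every $x^*(S)$ is a fraction in $[0,1]$ with denominator at most $D$.} Also $\|x^*\|\le b\le1$.

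For any rational $x$ with $x(N)=b$, we can find a coalition $U=U(x)$ such that
\begin{equation}\label{eq:under}
x(U)\le x^*(U),\quad\text{with equality only if $x$ is in the least core.}
\end{equation}
If some $x_i$ is negative, take $U=\{i\}$, and the inequality is strict. Otherwise let $U$ be the output of $A$ for the weights $x+c$. Then \eqref{eq:under} follows from Lemma~\ref{lem:excess}, because
\[
x(U)+c(U)=f(x)\le f(x^*)\le x^*(U)+c(U).
\]

\begin{lemma}\label{lem:round}
Suppose that $x^*(S)$ is known for at most $n$ coalitions $S$, including $N$. Let $H$ be the affine space defined by the corresponding equations $x(S)=x^*(S)$. In polynomial time one can find either
\begin{enumerate}
\item[(a)] a least core payoff, or
\item[(b)] a coalition $U$ such that $x(U)$ is not constant on $H$, together with $x^*(U)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Gaussian elimination, compute the orthogonal projection $P$ onto the linear space $L$ parallel to $H$, and the point $z_0$ of $H$ nearest to the origin. Then $\|x^*-z_0\|=\|Px^*\|\le1$. Put $M=4D^2$, and let $k$ be the least positive integer with
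\[
2^k>(1+8k^2nM^2)^n.
\]
Note that $k=O(n\log(nM))$ is polynomially bounded. Starting from the identity matrix $B_0=I$, do the following for $j=0,1,2,\dots$
\begin{enumerate}
\item Let $U=U(z_j)$ and $p=P\mathbf 1_U$. If $p=0$, stop.
\item Choose $\lambda\in\{2^m:m\in\mathbb Z\}$ so that $g=\lambda p$ and $\sigma=g^\top B_j^{-1}g$ satisfy $\frac1{8k}<\sigma\le\frac1{2k}$. If $\lambda>M$, stop.
\item Set $B_{j+1}=B_j+gg^\top$ and $z_{j+1}=z_j+B_{j+1}^{-1}g$.
\end{enumerate}
Each $B_j$ is positive definite, and doubling $\lambda$ multiplies $\sigma$ by four, so the choice in Step~2 is possible. Each $B_j$ maps $L$ into, and hence onto, itself. Therefore $B_{j+1}^{-1}g\in L$, and all $z_j$ lie in $H$.

\paragraph{Termination:}
Step~3 multiplies the determinant of the matrix by $1+\sigma$, and raises its largest eigenvalue by at most $\|g\|^2\le nM^2$. If it were executed $8k^2$ times, we would have
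\[
2^k\le\Bigl(1+\frac1{8k}\Bigr)^{8k^2}\le\det B_{8k^2}\le(1+8k^2nM^2)^n,
\]
contrary to the choice of $k$. So the procedure stops at some $j<8k^2$.

\paragraph{Invariant:}
Let $d_j=x^*-z_j\in L$ and $\Phi_j=d_j^\top B_jd_j$. We show by induction that $\Phi_j\le1+j/(2k)$. This holds for $j=0$. Suppose that it holds for $j$ and that Step~2 is reached, and put $h=g^\top d_j$. The Cauchy--Schwarz inequality gives $h^2\le\sigma\Phi_j\le(1+4k)/(2k)<4$. Together with $Pd_j=d_j$ and \eqref{eq:under}, this yields
\begin{equation}\label{eq:gap}
0\le h=\lambda\bigl(x^*(U)-z_j(U)\bigr)\le2.
\end{equation}
If Step~3 is executed, then $d_{j+1}=d_j-B_{j+1}^{-1}g$, and expanding gives
\begin{equation}\label{eq:step}
\Phi_{j+1}=\Phi_j+(h^2-2h)+g^\top B_{j+1}^{-1}g.
\end{equation}
The middle term is at most $0$ by~\eqref{eq:gap}. The last term equals $\sigma/(1+\sigma)\le1/(2k)$, since $B_{j+1}B_j^{-1}g=(1+\sigma)g$. This completes the induction, and \eqref{eq:gap} holds whenever Step~2 is reached.

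\paragraph{Output:}
If we stop in Step~1, then $x^*(U)-z_j(U)=p^\top d_j=0$. By \eqref{eq:under}, $z_j$ is in the least core, which is outcome~(a). If we stop in Step~2, then $p\ne0$, so $x(U)$ is not constant on $H$. By~\eqref{eq:gap},
\[
|x^*(U)-z_j(U)|\le2/\lambda<1/(2D^2).
\]
Continued fractions recover $x^*(U)$ from $z_j(U)$, which is outcome~(b).

\paragraph{Running time:}
The eigenvalues of $B_j$ are at least $1$, so $1/(8k)<\sigma\le n\lambda^2$. Every $\lambda$ used in Step~3 is therefore a power of two between $1/(8kn)$ and $M$. Since $P$ is fixed, the vectors $g=\lambda P\mathbf 1_U$ in Step~3 obey one polynomial bound on their binary length, \emph{whatever the lengths of the iterates}. The length of a sum of rationals is at most proportional to the total length of its terms. Hence the matrices $B_j$, then the increments $B_{j+1}^{-1}g$, and finally the points $z_j$ all have polynomial length. In Step~2, $p^\top B_j^{-1}p$ is a positive rational of polynomial length, so polynomially many doublings or halvings find $\lambda$. Thus every step, including the call to $A$, takes polynomial time in exact arithmetic.\qed
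\end{proof}

\begin{proof}[of Theorem~\ref{th:main}]
Start with the single equation $x(N)=b$, so that $\dim H=n-1$, and apply Lemma~\ref{lem:round} repeatedly. After outcome~(b), add the equation $x(U)=x^*(U)$. This lowers $\dim H$ by one. Lengths do not accumulate between rounds, since each right-hand side lies in $[0,1]$ and has denominator at most $D$. Outcome~(b) is impossible in dimension zero, so within $n$ rounds we obtain a least core payoff $z$.

By Lemma~\ref{lem:excess}, a given vector $y$ is in the least core if and only if $y\in X$ and $f(y)=f(z)$. Two more calls to $A$ decide this.\qed
\end{proof}

The applications in~\cite{AS} follow by the same standard reductions as there. In the edge or vertex \emph{path coalitional game} on a graph with terminals $s$ and $t$, the players are the edges or the nonterminal vertices. A coalition wins if it contains all players on some $s$-$t$ path. In the \emph{dual} game, it wins if it meets every $s$-$t$ path. The graph is assumed to be such that $N$ wins and $\varnothing$ loses.

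\begin{corollary}
Least core payoffs can be computed and verified in polynomial time for cost-based generalizations of edge and vertex path coalitional games and of their duals, on directed or undirected graphs.
\end{corollary}

\begin{proof}
For the edge game and its dual, $A$ is a shortest path algorithm and a minimum cut algorithm, respectively. For the vertex games, replace any undirected edge by two opposite arcs. Split each player into an entry and an exit vertex, joined by an arc carrying the player's weight. Give the other arcs weight zero when computing paths, and a weight above the total weight of the players when computing cuts.\qed
\end{proof}

\section{Conclusion}

We proved the theorem of Aziz and S{\o}rensen from one determinant estimate and one quadratic identity. The proof is short because the search directions come from coalitions. Their incidence vectors keep the numbers small, and their payoffs under $x^*$ can be recovered one at a time. The algorithm calls $A$ at most $O(nk^2)=O(n^3\log^2D)$ times, and we do not claim that it is faster than known cutting plane methods. It is also still numerical, so it does not answer the question in~\cite{AS} about purely combinatorial algorithms.

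\end{document}
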